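\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{assumption}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}

\title{SAMPa Simplified: Convergence through a Linear Potential}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
SAMPa is a variant of sharpness-aware minimization whose two gradients can be evaluated at the same time. Its main guarantee, due to Xie, Pethick and Cevher, is convergence on smooth convex problems with a \emph{fixed} perturbation radius. Their proof tracks the square of a gradient discrepancy, which calls for a Young inequality tuned at every iteration. We track the discrepancy \emph{without the square}. The descent lemma then follows by adding two elementary inequalities, with nothing to tune. For an $L$-smooth objective, this lowers the constant from $\frac{L^2+L^3}{2}+\frac{2L^4}{3}$ to $\frac32L^3$ and allows all nonincreasing stepsizes up to $1/L$. A two-step example shows that this threshold is exact, which also corrects the stepsize range printed in the original statement.
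\end{abstract}

\section{Introduction}

Sharpness-aware minimization (SAM) trains a neural network by descending along a gradient taken at adversarially perturbed weights \citep{foret}. Finding the perturbation takes a gradient of its own, so every iteration waits for two gradients in a row. \citet{xie} removed this wait with SAMPa, which takes the perturbation from an auxiliary sequence.

What justifies the auxiliary sequence is a theorem: on smooth convex problems, SAMPa keeps the rate that \citet{si} proved for SAM with a fixed radius. For SAM the argument takes a few lines. The proof for SAMPa is considerably longer, and it ends in a constant that mixes three powers of the smoothness parameter $L$. This raises a question:
\begin{center}
\textit{Is SAMPa really harder to analyze than SAM?}
\end{center}
We show that the only extra estimates it needs are one triangle inequality and one Cauchy--Schwarz inequality.

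\begin{itemize}
\item \textbf{A short proof.} We prove the main theorem of \citet[Thm.~4.4]{xie} with a potential that is linear in the gradient discrepancy. The proof uses none of their lemmas and has no auxiliary parameter or case distinction.
\item \textbf{A stronger conclusion.} The constant becomes $\frac32L^3$, which is smaller than the original for every $L$. The stepsize may be as large as $1/L$, at least twice what the original proof allows, and no larger threshold is possible.
\end{itemize}

\section{Background and Challenge of the Analysis}

We recall the guarantee and locate the difficulty in its proof. We then settle which stepsizes it can cover.

\subsection{SAMPa and its guarantee}

Given $f:\R^d\to\R$, a radius $\rho>0$ and a starting point $y_0=x_0$, the method iterates
\begin{equation}\label{eq:sampa}\tag{SAMPa}
\begin{aligned}
\widetilde x_t&=x_t+\rho\frac{\nabla f(y_t)}{\|\nabla f(y_t)\|},\\
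y_{t+1}&=x_t-\eta_t\nabla f(y_t),\\
x_{t+1}&=x_t-\eta_t\nabla f(\widetilde x_t).
\end{aligned}
\end{equation}
We set $\widetilde x_t=x_t$ if $\nabla f(y_t)=0$. Using $x_t$ in place of $y_t$ in the first line gives SAM. Throughout, we write
\[
\delta_t=\|\nabla f(x_t)-\nabla f(y_t)\|,\qquad
w_t=\eta_t\big(1-\tfrac{\eta_tL}{2}\big),\qquad
\Delta_0=f(x_0)-\inf f,
\]
and we leave aside the trivial cases $\Delta_0\in\{0,\infty\}$.

For convex $f$ with an $L$-Lipschitz gradient, \citet[Thm.~4.4]{xie} make two claims. First, nonincreasing stepsizes below a cap $\bar\eta$ give
\begin{equation}\label{eq:main}
\frac{\sum_{t=0}^{T-1}w_t\|\nabla f(x_t)\|^2}{\sum_{t=0}^{T-1}w_t}
\le\frac{\Delta_0+C\rho^2\sum_{t=0}^{T-1}\eta_t^2}{\sum_{t=0}^{T-1}w_t}.
\end{equation}
Second, the constant stepsize
\begin{equation}\label{eq:step}
\eta_t=\eta:=\min\Big\{\frac{\sqrt{\Delta_0}}{\rho\sqrt{CT}},\ \bar\eta\Big\}
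\end{equation}
gives the rate
\begin{equation}\label{eq:rate}
\min_{t<T}\|\nabla f(x_t)\|^2=\mathcal O\Big(\frac{L\Delta_0}{T}+\frac{\rho\sqrt{\Delta_0C}}{\sqrt T}\Big).
\end{equation}
Their constant is $C=C_0:=\frac{L^2+L^3}{2}+\frac{2L^4}{3}$, and their cap is printed as $\bar\eta=\max\{1,\frac1{2L}\}$.

The original proof uses the potential $f(x_t)+\frac12(1-\eta_tL)\delta_t^2$. To produce the squares, it rewrites an inner product as three squared norms and splits one of them by Young's inequality with parameter
\[
\frac{1-\eta_tL}{\eta_t^2L^2(1-\eta_{t+1}L)}-1 .
\]
It must then check that this parameter is positive and bound the resulting coefficient uniformly in $t$. Both checks invoke $\frac{1-\eta_tL}{1-\eta_{t+1}L}\ge1$, which holds for constant stepsizes but fails when $\eta_{t+1}<\eta_t$. Our proof removes this entire part of the argument.

\subsection{The stepsize range}\label{sec:range}

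The original proof uses both $\eta_t\le1$ and $\eta_t<\frac1{2L}$, so the maximum in the printed range was presumably meant to be a minimum. Some correction is necessary, because \eqref{eq:main} cannot be extended beyond $1/L$.

\paragraph{Toy example.}
Take $f(x)=\frac L2x^2$ on $\R$, $x_0>0$ and $T=2$, with $\eta_0=a/L$ and $\eta_1=1/L$ for some $a\in(1,2)$. Then $x_1=-(a-1)x_0-a\rho$, both weights are positive, and
\[
\sum_{t=0}^{1}w_t|f'(x_t)|^2
=\tfrac L2\big(a(2-a)x_0^2+x_1^2\big)
=\Delta_0+La(a-1)\rho x_0+\tfrac L2a^2\rho^2 .
\]
Whatever the constant $C$, this violates \eqref{eq:main} for large $x_0$. If $L>1$, choosing $a<L$ puts both stepsizes in the printed range.

\medskip
We therefore work with $\eta_t\le1/L$. This contains the range used in the original proof for every $L$. It also contains the whole printed range when $L\le1$, and by the example these are the only values of $L$ for which the printed range is valid.

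\section{A Linear Potential}

Compared with SAM, the bound on one step of \ref{eq:sampa} has a single extra term. It is the inner product of $\nabla f(y_t)-\nabla f(x_t)$ with $\nabla f(\widetilde x_t)-\nabla f(x_t)$, multiplied by $\eta_t(1-\eta_tL)$. Since the perturbation is normalized, the second vector has length at most $L\rho$. The extra cost is thus \emph{linear} in $\delta_t$, and we give the potential the same form:
\[
\boxed{\ \V_t:=f(x_t)+\eta_tL\rho\,\delta_t\ }
\]
The second term acts as a reserve. A fraction $1-\eta_tL$ of it pays for the extra cost. The remaining fraction $\eta_tL$ is exactly what must be carried forward, because the discrepancy contracts by the factor $\eta_tL$, up to an additive error of order $\eta_t$.

\section{Analysis}\label{sec:analysis}

Our hypotheses on $f$ are those of \citet{xie}.

\begin{assumption}\label{asm:cvx}
The objective $f$ is differentiable and convex on $\R^d$.
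\end{assumption}

\begin{assumption}\label{asm:lip}
There is an $L\in(0,\infty)$ with $\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|$ for all $x,y\in\R^d$.
\end{assumption}

We begin with the change in the potential over one step. The full proofs are in Appendix~\ref{app:proofs}.

\begin{lemma}\label{lem:descent}
Under Assumptions~\ref{asm:cvx} and~\ref{asm:lip}, if $0<\eta_{t+1}\le\eta_t\le1/L$, then the iterates of \ref{eq:sampa} obey
\[
\V_{t+1}\le\V_t-w_t\|\nabla f(x_t)\|^2+\tfrac32L^3\rho^2\eta_t^2 .
\]
\end{lemma}

Summing over the iterations gives the main result.

\begin{thm}\label{thm:main}
Under Assumptions~\ref{asm:cvx} and~\ref{asm:lip}, run \ref{eq:sampa} from $y_0=x_0$ with any $\rho>0$ and nonincreasing stepsizes in $(0,1/L]$. Then \eqref{eq:main} holds for all $T\ge1$ and all $C\ge\frac32L^3$, and in particular for $C=C_0$. If these stepsizes are of the form \eqref{eq:step} for some $\bar\eta>0$, then
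\begin{equation}\label{eq:explicit}
\min_{t<T}\|\nabla f(x_t)\|^2\le\frac{2\Delta_0}{\bar\eta T}+\frac{4\rho\sqrt{\Delta_0C}}{\sqrt T}.
\end{equation}
\end{thm}

\begin{remark}\label{rem:rate}
For any cap $\bar\eta\ge\frac1{2L}$, the bound \eqref{eq:explicit} gives \eqref{eq:rate} with hidden constant $4$. If $\bar\eta\in[\frac1{2L},\frac1L]$, this applies to every $L$ and $T$. With the printed cap, the requirement $\eta\le1/L$ is met for all $T$ when $L\le1$, and for all $T\ge L^2\Delta_0/(C\rho^2)$ otherwise. So, as a rate in $T$, \eqref{eq:rate} holds exactly as printed for every $L$.
\end{remark}

\begin{remark}\label{rem:radius}
\citet[Rem.~4.5]{xie} observe that the radius may vary, and even grow, provided $\sum_t\eta_t=\infty$ and $\sum_t\eta_t^2\rho_t^2<\infty$. Appendix~\ref{app:remarks} derives this from the same one-step inequalities.
\end{remark}

\section{Related Works}

\paragraph{SAM with a fixed radius.}
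\citet[Thm.~3.3]{si} proved the rate \eqref{eq:rate} for SAM with $C$ of order $L^3$, and Theorem~\ref{thm:main} gives SAMPa the same dependence on $L$. In their study of strongly convex losses, \citet{dai} obtained the SAM counterpart of Lemma~\ref{lem:descent}, with $f(x_t)$ in place of $\V_t$ and $\frac12$ in place of $\frac32$. Without convexity, a fixed radius can keep SAM away from stationary points \citep{si}. Other perturbation rules and radius schedules are analyzed by \citet{khanh}, \citet{oikonomou} and \citet{adly}.

\paragraph{Parallel variants of SAM.}
The closest work is \citet{xie}, which contains the only earlier proof of the theorem that we know of. We keep three of its ingredients: the expansion of the smoothness inequality, the use of convexity along the direction $\nabla f(y_t)$, and the idea of telescoping the discrepancy through $x_{t+1}-y_{t+1}$. Our contribution is the unsquared recursion for $\delta_t$ and the weight that makes it cancel. \citet{jo} parallelize SAM with stale gradients instead, and their nonconvex analysis restricts the radius.

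\paragraph{Potentials with an error term.}
Adding a multiple of a contracting gradient error to the objective is a standard device. It appears, with squared errors, in variance reduction \citep{page} and in error feedback \citep{ef21}.

\section{Conclusion and Limitations}

Once the gradient discrepancy is left unsquared, the convergence of SAMPa follows almost as directly as that of SAM. The shorter proof also yields a smaller constant and the exact stepsize threshold for \eqref{eq:main}.

Like the original theorem, the result concerns exact gradients and convex objectives, and it does not treat the interpolated method SAMPa-$\lambda$ of \citet{xie} for $\lambda>0$. We do not claim that the factor $\frac32$ is optimal.

\begin{thebibliography}{11}

\bibitem[Adly and Le(2026)]{adly}
S.~Adly and B.~K. Le.
Stationarity floors and vanishing perturbations in sharpness-aware minimization.
arXiv:2608.06692, 2026.

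\bibitem[Dai et~al.(2023)]{dai}
Y.~Dai, K.~Ahn, and S.~Sra.
The crucial role of normalization in sharpness-aware minimization.
In \emph{NeurIPS}, 2023. arXiv:2305.15287.

\bibitem[Foret et~al.(2021)]{foret}
P.~Foret, A.~Kleiner, H.~Mobahi, and B.~Neyshabur.
Sharpness-aware minimization for efficiently improving generalization.
In \emph{ICLR}, 2021.

\bibitem[Jo et~al.(2025)]{jo}
J.~Jo, J.~Lim, V.-D. Yun, and S.~Lee.
Asynchronous sharpness-aware minimization for fast and accurate deep learning.
arXiv:2503.11147, 2025.

\bibitem[Khanh et~al.(2024)]{khanh}
P.~D. Khanh, H.-C. Luong, B.~S. Mordukhovich, and D.~B. Tran.
Fundamental convergence analysis of sharpness-aware minimization.
In \emph{NeurIPS}, 2024. arXiv:2401.08060.

\bibitem[Li et~al.(2021)]{page}
Z.~Li, H.~Bao, X.~Zhang, and P.~Richt\'arik.
PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization.
In \emph{ICML}, 2021.

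\bibitem[Nesterov(2018)]{nesterov}
Y.~Nesterov.
\emph{Lectures on Convex Optimization}.
Springer, second edition, 2018.

\bibitem[Oikonomou and Loizou(2025)]{oikonomou}
D.~Oikonomou and N.~Loizou.
Sharpness-aware minimization: General analysis and improved rates.
In \emph{ICLR}, 2025. arXiv:2503.02225.

\bibitem[Richt\'arik et~al.(2021)]{ef21}
P.~Richt\'arik, I.~Sokolov, and I.~Fatkhullin.
EF21: A new, simpler, theoretically better, and practically faster error feedback.
In \emph{NeurIPS}, 2021.

\bibitem[Si and Yun(2023)]{si}
D.~Si and C.~Yun.
Practical sharpness-aware minimization cannot converge all the way to optima.
In \emph{NeurIPS}, 2023. arXiv:2306.09850.

\bibitem[Xie et~al.(2024)]{xie}
W.~Xie, T.~Pethick, and V.~Cevher.
SAMPa: Sharpness-aware minimization parallelized.
In \emph{NeurIPS}, 2024. arXiv:2410.10683.

\end{thebibliography}

\appendix

\section{Proofs for Section~\ref{sec:analysis}}\label{app:proofs}

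We use two textbook facts \citep{nesterov}. For all $x,y\in\R^d$, convexity gives $\langle\nabla f(y)-\nabla f(x),y-x\rangle\ge0$, and smoothness gives $f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\frac L2\|y-x\|^2$.

\begin{proof}[Proof of Lemma~\ref{lem:descent}]
Let $g_t=\nabla f(x_t)$ and $e_t=\nabla f(\widetilde x_t)-g_t$, so that $\|e_t\|\le L\rho$. Since $\nabla f(y_t)$ is a nonnegative multiple of $\widetilde x_t-x_t$, convexity gives $\langle\nabla f(y_t),e_t\rangle\ge0$. Hence, by Cauchy--Schwarz,
\[
-\langle g_t,e_t\rangle\le\langle\nabla f(y_t)-g_t,e_t\rangle\le L\rho\,\delta_t .
\]
Smoothness along the step $x_{t+1}-x_t=-\eta_t(g_t+e_t)$, together with $\eta_tL\le1$, now yields
\begin{align}
f(x_{t+1})
&\le f(x_t)-w_t\|g_t\|^2-(1-\eta_tL)\,\eta_t\langle g_t,e_t\rangle+\tfrac L2\eta_t^2\|e_t\|^2\notag\\
&\le f(x_t)-w_t\|g_t\|^2+(1-\eta_tL)\,\eta_tL\rho\,\delta_t+\tfrac12L^3\rho^2\eta_t^2 .\label{eq:value}
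\end{align}
By the triangle inequality,
\begin{equation}\label{eq:gap}
\delta_{t+1}\le L\|x_{t+1}-y_{t+1}\|=\eta_tL\,\|g_t+e_t-\nabla f(y_t)\|\le\eta_tL\,(\delta_t+L\rho).
\end{equation}
Adding $\eta_tL\rho$ times \eqref{eq:gap} to \eqref{eq:value} gives
\[
f(x_{t+1})+\eta_tL\rho\,\delta_{t+1}\le\V_t-w_t\|g_t\|^2+\tfrac32L^3\rho^2\eta_t^2 .
\]
The left side is at least $\V_{t+1}$ because $\eta_{t+1}\le\eta_t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Sum Lemma~\ref{lem:descent} over $t<T$ and use $\V_0=f(x_0)$ and $\V_T\ge\inf f$. Dividing by $\sum_{t<T}w_t>0$ gives \eqref{eq:main} for every $C\ge\frac32L^3$. This includes $C_0$, since
\[
C_0-\tfrac32L^3=\tfrac12L^2(1-L)^2+\tfrac16L^4>0 .
\]
For the stepsize \eqref{eq:step} we have $w_t\ge\eta/2$, so \eqref{eq:main} implies
\[
\min_{t<T}\|\nabla f(x_t)\|^2\le\frac{2\Delta_0}{\eta T}+2C\rho^2\eta .
\]
Substituting $\frac1\eta\le\frac1{\bar\eta}+\frac{\rho\sqrt{CT}}{\sqrt{\Delta_0}}$ in the first term and $\eta\le\frac{\sqrt{\Delta_0}}{\rho\sqrt{CT}}$ in the second gives \eqref{eq:explicit}.
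\end{proof}

\section{Discussion of the remarks}\label{app:remarks}

The proof of Theorem~\ref{thm:main} does not depend on this appendix.

\paragraph{Short horizons (Remark~\ref{rem:rate}).}
With the printed cap, no absolute constant makes \eqref{eq:rate} hold for all instances and all $T$. Take $f(x)=x^2$, so that $L=2$. Fix $T$ and $\rho$, and let $x_0\to\infty$. Eventually \eqref{eq:step} gives $\eta=1$, so $x_{t+1}=x_t-2\widetilde x_t$ and $|x_{t+1}|\ge|x_t|-2\rho$. After division by $\Delta_0=x_0^2$, the left side of \eqref{eq:rate} tends to $4$. The expression inside $\mathcal O(\cdot)$ tends to $2/T$, and $T$ is arbitrary.

\paragraph{Varying radius (Remark~\ref{rem:radius}).}
Let $\rho_t>0$ and $\eta_t\in(0,\frac1{2L}]$ be arbitrary, and put $s_t=\eta_t\rho_t$. Inequalities \eqref{eq:value} and \eqref{eq:gap} concern a single step, so they hold with $\rho_t$ in place of $\rho$. In particular, $\delta_{t+1}\le\frac12\delta_t+L^2s_t$. Since $\delta_0=0$, the vectors $\delta=(\delta_t)_{t<T}$ and $s=(s_t)_{t<T}$ satisfy $\|\delta\|\le\frac12\|\delta\|+L^2\|s\|$, that is, $\|\delta\|\le2L^2\|s\|$. Summing \eqref{eq:value} then gives
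\[
\sum_{t<T}w_t\|\nabla f(x_t)\|^2
\le\Delta_0+L\langle s,\delta\rangle+\tfrac12L^3\|s\|^2
\le\Delta_0+\tfrac52L^3\sum_{t<T}\eta_t^2\rho_t^2 .
\]
As $w_t\ge\eta_t/2$, it follows that $\min_{t<T}\|\nabla f(x_t)\|\to0$ whenever $\sum_t\eta_t=\infty$ and $\sum_t\eta_t^2\rho_t^2<\infty$.

\end{document}
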